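# Constant Width Suffices: Gradient Descent with Multiplicative Noise Learns Data Separable by the Neural Tangent Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a neural tangent model separates the data with a margin, gradient methods can train two-layer networks that are much narrower than the sample size. The width known to suffice for classification error $\epsilon$ has been reduced from a polynomial in $1/\epsilon$ to a logarithm, but it still diverges as $\epsilon\to0$. We show that it need not diverge. We train a two-layer network with a smooth activation on unit-norm inputs. It starts from zero and takes one gradient step with Gaussian dropout after each mistake. At a width that depends only on the margin, the total number of mistakes is bounded by a function of the margin alone. This holds in every dimension, on infinite sequences, and against an adversary who sees the weights. Hence a network of fixed width fits arbitrarily large training sets, and reaches expected error $\epsilon$ with $O(1/\epsilon)$ examples and $O(1)$ gradient steps. The bounds are quasi-polynomial in the inverse margin for sigmoid, tanh, softplus and swish. They are polynomial for smoothed ReLUs with a fixed offset and sparse noise.

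## 1 Introduction

How wide must a network be for a gradient method to learn what its infinite-width limit learns? Nitanda, Chinot and Suzuki (2019) observed that classification needs the neural tangent kernel (NTK) to be positive only on a cone determined by the labels. From a separability assumption with margin $\rho$, they deduced that width $O(1/\epsilon)$ suffices for expected error $\epsilon$. Ji and Telgarsky (2020) obtained polylogarithmic width under the same assumption, and later work reduced the powers of the logarithm and of $1/\rho$.

The last logarithm has a structural cause. These analyses use features drawn before the data are seen. A set of $m$ such features can fail on a fraction of the inputs that is exponentially small in $m$, and in high dimension some inputs are orthogonal to all the initial weights. By contrast, the bound of Novikoff (1962) for linear classifiers depends on nothing but the margin. We prove a theorem of that kind for two-layer networks.

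**Our contributions.** We keep the architecture and the logistic loss of Nitanda et al. (2019), and move the randomness from the initialization to the updates. The weights start at zero. After a mistake, the hidden units are multiplied by independent random factors of mean one, and one gradient step is taken. With Gaussian factors this is the Gaussian dropout of Srivastava et al. (2014).

The tangent kernel at zero is linear, so all nonlinear features have to be created during training. The noise creates them: each hidden unit performs a random walk along the misclassified inputs. We show that the features of this walk have a margin on the very sequence that generated it.

**Theorem 1 (Informal).** *Suppose that the inputs have unit norm and are separated with margin $\rho$ by the Gaussian neural tangent model. Consider one of the following:*

*(i) sigmoid, tanh, softplus or swish with Gaussian dropout, and $M=\exp(O(\log^4(1/\rho)))$;*

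*(ii) a smoothed ReLU with a fixed offset and sparse multiplicative noise, and $M=\mathrm{poly}(1/\rho)$.*

*With a suitable learning rate and noise level, a network of any even width $m\ge M$ makes at most $M$ mistakes in total, with high probability. The number $M$ does not depend on the dimension, the number of examples or the target error.*

**Table 1.** Sufficient width $m$, sample size $n$ and number of gradient steps for expected error $\epsilon$, at a fixed margin. The separability assumptions of the first and fifth rows differ somewhat from the others.

| | Activation | Method | $m$ | $n$ | Steps |
|---|---|---|---|---|---|
| Cao and Gu (2019) | ReLU | SGD | $\tilde O(\epsilon^{-14})$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Nitanda et al. (2019) | Smooth | GD | $O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| Ji and Telgarsky (2020) | ReLU | SGD | $O(\log^2\frac1\epsilon)$ | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-1})$ |
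| Munteanu et al. (2022) | ReLU | GD | $O(\log\frac1\epsilon)$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-1})$ |
| Taheri and Thrampoulidis (2024) | Smooth | GD | $O(\log^4\frac1\epsilon)$ | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-1})$ |
| **This work** | Smooth | Noisy SGD on mistakes | $O(1)$ | $O(\epsilon^{-1})$ | $O(1)$ |

The result has two costs. Its dependence on $\rho$ is much worse than that of the logarithmic bounds, and the noise must have a large variance. Some change to the training method is unavoidable: we show that plain gradient descent has no guarantee at any fixed width. We also show that the normalization of the inputs cannot be dropped.

**Related work.** The closest results are those in Table 1. Ji and Telgarsky (2020) use width $O(\rho^{-8}(\log n+\log^2\frac1\epsilon))$, and Chen et al. (2021) extend polylogarithmic width to deep networks. Munteanu et al. (2022) reach $O(\rho^{-2}\log n)$. They also give data on which the tangent features at initialization need width $\Omega(\rho^{-1}\log n)$. Mianjy and Arora (2020) analyze dropout under the same margin assumption, with features supplied by the initialization and a width that grows with the number of iterations.

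Gradient methods are known to succeed at constant width on special data. Examples are linearly separable data (Brutzkus et al., 2018) and the XOR distribution with a quadratic activation (Taheri et al., 2024). To our knowledge, no earlier result covers all data separable by the neural tangent model.

**Other related work.** The kernel perceptron (Aizerman et al., 1964) produces a separator made of $O(\rho^{-2})$ kernel sections, which are ridge functions on the sphere. The *existence* of a small separator is therefore classical. Our question is whether gradient steps on an ordinary network find one without storing examples or evaluating the kernel.

Balcan et al. (2006) build margin-preserving features from examples. Wang et al. (2020) use re-initialization to go below the lazy-training width in tensor decomposition. Holzmüller and Steinwart (2022) and Boursier and Flammarion (2025) give regression problems on which noiseless training of ReLU networks fails.

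## 2 Preliminary

### 2.1 Problem Setting

Examples come from a set $\mathcal Z\subset\mathbb S^{d-1}\times\{-1,1\}$, such as a training set or the support of a distribution. The network is

$$f_\Theta(x)=\frac1{m^\beta}\sum_{r=1}^m a_r\,\sigma(\theta_r^\top x),\qquad \beta\in[0,1].$$

Here $m$ is even, half of the fixed signs $a_r$ equal $1$, and the rest equal $-1$. Only $\Theta=(\theta_r)_{r\le m}$ is trained. The loss is $l(z,y)=\log(1+e^{-yz})$.

Examples are presented one at a time. Each may depend on the whole past, including the current weights. An example is a *mistake* if $yf_\Theta(x)\le0$.

The letters $C$ and $c$ denote positive constants that depend only on the activation (before any offset is applied). They may change from line to line. Tensors carry the Frobenius norm, and $\|X\|_{\psi_2}=\inf\{u>0:\mathbb E e^{X^2/u^2}\le2\}$.

### 2.2 Gradient Steps with Multiplicative Noise

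Training starts from $\Theta_1=0$, and the weights change only after mistakes. Let $(x_t,y_t)$ be the $t$-th mistake, made with weights $\Theta_t$. We draw fresh i.i.d. symmetric variables $\zeta_{t,1},\dots,\zeta_{t,m}$ and set

$$f^{\zeta}_\Theta(x)=\frac1{m^\beta}\sum_{r=1}^m a_r(1+\zeta_{t,r})\sigma(\theta_r^\top x),\qquad 
\Theta_{t+1}=\Theta_t-\eta\nabla_\Theta\, l(f^\zeta_{\Theta_t}(x_t),y_t).\tag{1}$$

As usual with dropout, predictions use the noiseless network. Put

$$h=\eta m^{-\beta},\qquad \xi_{t,r}=h\zeta_{t,r},\qquad c_t=\big(1+\exp(y_tf^\zeta_{\Theta_t}(x_t))\big)^{-1}\in(0,1).$$

Then (1) becomes

$$\theta_{t+1,r}=\theta_{t,r}+c_t\,a_ry_t\,(h+\xi_{t,r})\,\sigma'(\theta_{t,r}^\top x_t)\,x_t.\tag{2}$$

## 3 Brief Review of the Perceptron Argument

Let $\phi_1,\phi_2,\dots$ be bounded vectors in a Hilbert space, and let $w_t=\sum_{u<t}c_uy_u\phi_u$ with $c_u\in[0,1]$. Novikoff's argument has two halves. If $y_t\langle w_t,\phi_t\rangle\le0$ for all $t\le T$, then $\|w_{T+1}\|^2=O(T)$. If the features are separable with margin $\rho$, then

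$$\Big\|\sum_{t\le T}c_ty_t\phi_t\Big\|\ge\rho\sum_{t\le T}c_t.\tag{3}$$

When $\sum_t c_t$ is proportional to $T$, these two statements bound $T$.

Inequality (3) is the positivity on the label cone emphasized by Nitanda et al. (2019). For a randomly initialized network of finite width, it is obtained by a union bound over the examples, which costs $\log n$ in the width.

The first half does not require $\phi_t$ to be the same function of $x_t$ at every time. We use this freedom. Our feature at time $t$ is the random vector $\sigma'(g_t^\top x_t)x_t$, where $g_t$ is a random walk along $x_1,\dots,x_{t-1}$. The main task is to prove a version of (3) for these features.

## 4 Mistake Bound Analysis of the Gradient Method

We use the following conditions. Each statement says which ones it needs.

**Assumption 1.**

**(A1)** The activation is $\mathcal C^2$, with $|\sigma'|,|\sigma''|\le K$ for some $K\ge1$.

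**(A2)** Near zero, $\sigma'$ is given by a convergent series $\sum_{j\ge0}\sigma_jz^j$ with $\sigma_0\ne0$. We write $J(\sigma)=\{j:\sigma_j\neq0\}$.

**(A3)** The activation is a smoothed ReLU: $\int_{\mathbb R}|\sigma'(z)-\mathbf 1[z>0]|\,dz\le K$.

**(A4)** There are $\rho>0$ and $v:\mathbb R^d\to\mathbb R^d$ such that, for $\theta\sim N(0,I_d)$, we have $\mathbb E\|v(\theta)\|^2\le1$ and

$$y\,\mathbb E\big[\sigma'(\theta^\top x)\,x^\top v(\theta)\big]\ge\rho\qquad\text{for all }(x,y)\in\mathcal Z.$$

**Remark.** We call sigmoid, tanh, softplus and swish the *standard activations*. All four satisfy (A1) and (A2). Softplus, swish and GELU satisfy (A1) and (A3). Condition (A4) is the assumption of Nitanda et al. (2019) for the Gaussian measure, with their bound $\sup\|v\|\le1$ weakened to a bound in mean square. The Gaussian measure only describes the data, and the algorithm does not initialize from it.

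### 4.1 Separability Assumption (A4) and Polynomial Features

Let $k\ge1$ be an integer and let $\gamma\in(0,1]$. We call $\mathcal Z$ *$(k,\gamma)$-separable* if, for every finite family $(x_t,y_t)\in\mathcal Z$ and all $c_t\ge0$, some $j\in\{0,\dots,k\}$ satisfies

$$\|D_j\|\ge\gamma\sum_tc_t,\qquad\text{where } D_j=\sum_tc_ty_t\,x_t^{\otimes(j+1)}.\tag{4}$$

If $j$ can always be chosen in a set $J$, we add the words *with indices in $J$*.

**Proposition 1.** *Suppose (A1) and (A4) hold, and let $\gamma=\rho/(2K)$.*

*(i) $\mathcal Z$ is $(k,\gamma)$-separable with $k=\lceil2K^2/\rho^2\rceil$.*

*(ii) For a standard activation, $\mathcal Z$ is $(k,\gamma)$-separable with indices in $J(\sigma)$ and $k=\lceil C\log^2(1/\gamma)\rceil$. Moreover, $|\sigma_j|\ge c^{j+1}$ for all $j\in J(\sigma)$.*

### 4.2 Main Results

We consider two settings. Each has a parameter $T$, which will be the mistake bound.

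**Setting (i): Gaussian dropout.** The activation satisfies (A1) and (A2), and $\mathcal Z$ is $(k,\gamma)$-separable with indices in $J(\sigma)$. Let $\sigma_*$ be the minimum of $1$ and the numbers $|\sigma_j|$ with $j\in J(\sigma)$, $j\le k$. For a large enough constant $C_1$, set

$$s=(\gamma\sigma_*2^{-k})^{C_1},\qquad \zeta\sim N(0,s^2T^3),\qquad T_0=\big(2^k/(\gamma\sigma_*)\big)^{Ck}.$$

**Setting (ii): sparse noise.** The activation is $\sigma=\varphi(b+\cdot)$, where $\varphi$ satisfies (A1) and (A3), and $\mathcal Z$ is $(k,\gamma)$-separable. Set

$$\zeta\sim\Big(1-\frac1{W^2T}\Big)\delta_0+\frac1{W^2T}\,\mathrm{Unif}[-WT^2,WT^2],\qquad T_0=Ck^8\gamma^{-24}.$$

The numbers $b=O(k\gamma^{-2})$ and $W=O(k^2\gamma^{-6})$ are specified in Appendix E.2.

**Theorem 2 (Mistake Bound).** *In either setting, let $T\ge T_0$ be an integer, $m\ge T^{11}$, $\beta\in[0,1]$ and $\eta=m^\beta T^{-2}$. Fix any dimension and any adaptive rule for presenting an infinite sequence from $\mathcal Z$. With probability at least $1-2e^{-T/8}$, the method (1) makes fewer than $T$ mistakes.*

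Under (A4), Proposition 1 gives $T_0\le\exp(C\log^4(2K/\rho))$ for the standard activations in setting (i). It gives $T_0\le C\rho^{-40}$ in setting (ii), where (A4) is assumed for $\varphi$. This proves Theorem 1. For a fixed degree $k$, both settings are polynomial in $1/\gamma$. We have not optimized the exponents. The mean-field scaling $\beta=1$ is included.

**Corollary 1 (Convergence and Generalization).** *Take the parameters of Theorem 2.*

*(i) Let $\mathcal Z$ be a training set of any finite size, and cycle through it. With probability at least $1-2e^{-T/8}$, the training error is zero after fewer than $T$ gradient steps.*

*(ii) Let the examples be i.i.d. from a distribution on $\mathcal Z$. Stop after $N=\lceil\epsilon^{-1}\log(T/\delta)\rceil$ consecutive correct predictions. With probability at least $1-\delta-2e^{-T/8}$, the method stops within $TN$ examples and the final network satisfies $\mathbb P[Yf_\Theta(X)\le0]\le\epsilon$.*

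The next proposition explains our choice of method and of input space.

**Proposition 2.** *In each of the following examples, (A4) holds with a margin that depends only on the activation.*

*(i) Let $\sigma=\tanh$, and suppose $\log n\ge m^{1-\beta}+C\sqrt{\log m}$. There is a training set of size $n$ in $\mathbb S^4$ with the following property. Initialize the units in pairs that share a weight drawn from $N(0,I)$ and have opposite signs. With probability at least $0.9$, full-batch gradient descent never reaches zero training error, whatever its learning rates.*

*(ii) Let $\sigma$ be sigmoid, tanh or softplus, and let $d\ge m+2$. For any initial weights, there are three unit-norm examples that noiseless gradient steps never classify correctly at the same time.*

*(iii) Let $\sigma$ be a standard activation, and allow inputs in the unit ball. There is a set that no network of width $m<d-1$ classifies correctly.*

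### 4.3 Proof Idea

A *record* is a sequence $\omega=(x_t,y_t,c_t)_{t\le T}$ of unit vectors, labels and numbers in $[0,1]$. Fix a record, put $h=T^{-2}$, and let $\xi_1,\dots,\xi_T$ be independent copies of $h\zeta$. Define three processes, all equal to zero at $t=1$, by

$$\theta^\pm_{t+1}=\theta_t^\pm+c_t(\xi_t\pm hy_t)\,\sigma'(x_t^\top\theta_t^\pm)\,x_t,\qquad 
g_{t+1}=g_t+c_t\xi_t\,\sigma'(x_t^\top g_t)\,x_t.\tag{5}$$

Because the noise is symmetric, $\theta^\pm$ has the law of a unit with sign $\pm1$ driven by $\omega$ through (2). The process $g$ is the same walk without drift. Put

$$F_t(\omega)=\tfrac12\mathbb E\big[\sigma(x_t^\top\theta_t^+)-\sigma(x_t^\top\theta_t^-)\big],\qquad 
B_t=\sum_{u=t+1}^Tc_uy_u\,\sigma'(x_u^\top g_u)\,x_u\quad(0\le t<T).$$

Let $\hat F_t(\omega)$ be the value of $m^{\beta-1}f_{\Theta_t}(x_t)$ when (2) is run with the record $\omega$ and the noise table $(\xi_{t,r})$. The first two propositions below need only

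$$\xi_t\text{ is symmetric},\qquad\mathbb E\xi_t^2\le1/T,\qquad\Big\|\sum_{t\le T}|\xi_t|\Big\|_{\psi_2}\le T.\tag{6}$$

The first removes the dimension, the sample size and the adaptivity together. Since the weights start at zero, the output depends on the inputs only through their $T\times T$ Gram matrix.

**Proposition 3.** *Assume (A1) and (6), with $T\ge C$ and $m\ge T^{11}$. With probability at least $1-e^{-T}$ over the noise table, $|\hat F_t(\omega)-F_t(\omega)|\le h$ for all records $\omega$ and all $t\le T$.*

The second is the first half of Novikoff's argument. It is proved by coupling a positive and a negative unit through the same noise.

**Proposition 4.** *Assume (A1) and (6). If a record satisfies $y_tF_t(\omega)\le h$ for all $t\le T$, then $\max_t\mathbb E\|B_t\|^2\le CT$.*

The third replaces (3).

**Proposition 5.** *In either setting there is a number $\Gamma\ge1$, independent of $T$ and $d$ and bounded by an expression of the same form as $T_0$, with the following properties. For $T\ge\Gamma$, condition (6) holds. Moreover, every record with examples in $\mathcal Z$ and $\sum_tc_t\ge T/8$ satisfies*

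$$\max_t\mathbb E\|B_t\|^2\ge T^2/\Gamma.$$

For Gaussian noise, the proof of Proposition 5 runs as follows. By (4), the later mistakes correlate with a power of $x\mapsto x_t^\top x$ for many $t$. As far as these correlations are concerned, a typical $x_t$ can be replaced by a combination of *earlier* mistakes with small coefficients. A change of measure of bounded cost then shifts the walk along this combination. Differentiating in the size of the shift extracts the required power.

## 5 Conclusion

For normalized data that the neural tangent model separates, the width of a two-layer network can be fixed from the margin alone. Multiplicative noise supplies features adapted to the mistakes, and it stops acting when the mistakes stop.

Three questions remain open. The first is the best dependence on $\rho$. The second is whether Bernoulli dropout has the same property, since our proof needs symmetric noise of large variance. The third is the extension to deep networks.

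# Appendix

## A Relationship between Separability Assumptions

*Proof of Proposition 1.* Let $\hat\sigma_j$ be the coefficients of $\sigma'$ in the orthonormal Hermite basis. For unit vectors $x,x'$ we have (see Daniely et al., 2016)

$$\mathbb E[\sigma'(\theta^\top x)\sigma'(\theta^\top x')]=\sum_j\hat\sigma_j^2(x^\top x')^j.$$

By (A4) and the Cauchy–Schwarz inequality,

$$\rho^2\Big(\sum_tc_t\Big)^2\le\mathbb E\Big\|\sum_tc_ty_t\sigma'(\theta^\top x_t)x_t\Big\|^2=\sum_j\hat\sigma_j^2\|D_j\|^2.$$

Also $\|D_j\|\le\sum_tc_t$ and $\sum_j\hat\sigma_j^2\le K^2$. So whenever $\sum_{j>k}\hat\sigma_j^2\le\rho^2/2$, inequality (4) holds for some $j\le k$ with $\hat\sigma_j\ne0$. To bound this tail we use, for $G\sim N(0,1)$,

$$\sum_jj(j-1)\cdots(j-i+1)\,\hat\sigma_j^2=\mathbb E\,\sigma^{(i+1)}(G)^2.$$

With $i=1$, the tail is at most $K^2/k$. This proves (i).

For a standard activation, $\sigma'$ is bounded and analytic on the strip $|\mathrm{Im}\,z|\le1$. Hence $|\sigma^{(i+1)}|\le C\,i!$ on $\mathbb R$. For $i\le k/2$, the tail is then at most $C^2(2i^2/k)^i$. Taking $i=\lfloor\sqrt k/2\rfloor$ gives the bound $C^22^{-i}$, and thus the stated value of $k$.

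It remains to check the indices. The coefficient of $z^{2i-1}$ in $\tanh z$ has modulus

$$2(4^i-1)\pi^{-2i}\sum_{n\ge1}n^{-2i}\ge(2/\pi)^{2i}.$$

The sigmoid equals $(1+\tanh(z/2))/2$ and is the derivative of softplus. Swish is $z$ times the sigmoid. So for tanh and sigmoid, $\sigma'$ is even and $J(\sigma)$ consists of all even integers $j\ge0$. For softplus and swish, $\sigma'-1/2$ is odd and $J(\sigma)$ consists of $0$ and all odd $j$. In each case $|\sigma_j|\ge c^{j+1}$ on $J(\sigma)$, and parity gives $\hat\sigma_j=0$ outside $J(\sigma)$. ∎

## B Auxiliary Results

**Lemma 1 (Hoeffding's inequality; Vershynin, 2018, Section 2.6).** *If $X_1,\dots,X_m$ are independent with $\|X_r\|_{\psi_2}\le A$, then*

$$\mathbb P\Big[\Big|\frac1m\sum_r(X_r-\mathbb EX_r)\Big|>u\Big]\le2\exp(-cmu^2/A^2).$$

The next lemma uses the hyperbolic cosine method of Pinelis (1994).

**Lemma 2.** *Let $M_1=0$ and $M_{t+1}=M_t+\xi_tV_t$ in a real Hilbert space. Suppose $\xi_t\sim N(0,s^2/T)$ is independent of the past, and $V_t$ is determined by the past with $\|V_t\|\le A$. Then*

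$$\mathbb P\Big[\max_{t\le T+1}\|M_t\|\ge u\Big]\le2\exp\big(-u^2/(2s^2A^2)\big).$$

*Proof.* The function $z\mapsto\cosh\sqrt z$ is convex. So for given norms of $p$ and $q$, the average $\frac12(\cosh\|p+q\|+\cosh\|p-q\|)$ is largest when they are parallel. There it equals $\cosh\|p\|\cosh\|q\|$. By the symmetry of $\xi_t$, the process

$$\cosh(\lambda\|M_t\|)\exp\big(-(t-1)\lambda^2s^2A^2/(2T)\big)$$

is therefore a supermartingale. Apply the maximal inequality with $\lambda=u/(s^2A^2)$. ∎

The last lemma approximates each input by earlier ones. Its telescoping identities are familiar from the Kaczmarz algorithm (Kwapień and Mycielski, 2001).

**Lemma 3.** *Fix a record and $\lambda\ge T^{-1/2}$. For each $t$ there are numbers $(w_{t,u})_{u<t}$ and a vector $e_t$ with $\|e_t\|\le1$ such that*

$$x_t-e_t=\sum_{u<t}w_{t,u}c_ux_u,\qquad\sum_{u<t}w_{t,u}^2\le\frac1{\lambda^2T}.$$

*Every initial partial sum of $\sum_uw_{t,u}c_ux_u$ has norm at most $2$. Moreover, for every unit vector $x$,*

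$$\sum_tc_t|e_t^\top x|\le\lambda T.$$

*Proof.* Put $\mu=1/(\lambda^2T)\le1$ and $P_u=I-\mu c_u^2x_ux_u^\top$. Every vector $v$ satisfies

$$\|P_uv\|^2\le\|v\|^2-\mu c_u^2(x_u^\top v)^2.\tag{7}$$

Fix $t$. Define $v_t=x_t$ and $v_u=P_uv_{u+1}$ for $u<t$. Set $e_t=v_1$ and $w_{t,u}=\mu c_ux_u^\top v_{u+1}$. Then $v_{u+1}-v_u=w_{t,u}c_ux_u$ and $\|v_u\|\le1$. This gives the representation and the bound on the partial sums. Summing (7) gives $\sum_uw_{t,u}^2\le\mu$.

Next, $e_t^\top x=x_t^\top P_{t-1}\cdots P_1x$. Summing (7) along the vectors $P_{t-1}\cdots P_1x$ gives $\mu\sum_tc_t^2(e_t^\top x)^2\le1$. The last claim follows from the Cauchy–Schwarz inequality. ∎

## C Proofs of Main Results

*Proof of Theorem 2.* Choose the constant in $T_0$ so that $T_0\ge C\Gamma$ for a sufficiently large $C$. Then (6) holds by Proposition 5.

Condition on the past and on the $t$-th mistake. The variable $f^\zeta_{\Theta_t}(x_t)-f_{\Theta_t}(x_t)$ is symmetric, and $y_tf_{\Theta_t}(x_t)\le0$. So $c_t\ge1/2$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability that $T$ mistakes occur and $\sum_{t\le T}c_t<T/8$ is at most $e^{-T/8}$.

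Exclude this event and the exceptional event of Proposition 3. Suppose that $T$ mistakes occur, and let $\omega$ be their record. Proposition 3 holds for all records simultaneously, so it applies to $\omega$ even though $\omega$ depends on the noise table. From $y_t\hat F_t(\omega)\le0$ we get $y_tF_t(\omega)\le h$ for all $t\le T$.

Propositions 4 and 5 are deterministic statements about records. Applied to $\omega$, they give $T^2/\Gamma\le CT$. This contradicts the choice of $T_0$. ∎

*Proof of Corollary 1.* For (i), every pass that begins with nonzero training error contains a mistake.

For (ii), on the event of Theorem 2 at most $T$ networks are used, each for at most $N$ examples. A network with error above $\epsilon$ survives $N$ fresh examples with probability at most $\delta/T$. Take a union bound over the first $T$ networks. ∎

## D Proofs for the Training Dynamics

### D.1 Proof of Proposition 3

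By (2), the numbers $\theta_{t,r}^\top x_u$ depend on the inputs only through their Gram matrix. So we may assume $x_1,\dots,x_T\in\mathbb S^{T-1}$. Since $\sum_ra_r=0$,

$$\hat F_t(\omega)=\frac1m\sum_rX_{t,r}(\omega),\qquad X_{t,r}(\omega)=a_r\big(\sigma(\theta_{t,r}^\top x_t)-\sigma(0)\big).$$

For a fixed record, the summands are independent and $\mathbb E\hat F_t=F_t$. Put $\Lambda_r=1+\sum_t|\xi_{t,r}|$, so that $\|\Lambda_r\|_{\psi_2}\le CT$. Then $\|\theta_{t,r}\|\le K\Lambda_r$ and $|X_{t,r}|\le K^2\Lambda_r$. Lemma 1 gives

$$\mathbb P\big[|\hat F_t(\omega)-F_t(\omega)|>h/2\big]\le2\exp(-cm/T^6).\tag{8}$$

Let $\omega'$ have the same labels as $\omega$, with each $x_t$ and $c_t$ changed by at most $\varepsilon$. Let $d_t$ be the distance between the two values of $\theta_{t,r}$. By (2),

$$d_{t+1}\le d_t+K(h+|\xi_{t,r}|)\big(d_t+(2+K\Lambda_r)\varepsilon\big).$$

Hence $d_t+(2+K\Lambda_r)\varepsilon\le(2+K\Lambda_r)e^{K\Lambda_r}\varepsilon$, and

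$$|X_{t,r}(\omega)-X_{t,r}(\omega')|\le2Ke^{2K\Lambda_r}\varepsilon.$$

The $\psi_2$ bound gives $\mathbb Ee^{2K\Lambda_r}\le e^{CT^2}$. By Markov's inequality, with probability at least $1-e^{-T}/2$, the average of $e^{2K\Lambda_r}$ over $r$ is also at most $e^{CT^2}$, for a larger $C$. On this event, take $\varepsilon=e^{-C'T^2}$ with $C'$ large. Then both $\hat F_t$ and $F_t$ change by at most $h/4$ between $\omega$ and $\omega'$.

The records have an $\varepsilon$-net of size at most $2^T(3/\varepsilon)^{T^2+T}\le e^{CT^4}$. Since $m/T^6\ge T^5$ and $T\ge C$, a union bound in (8) over the net and over $t$ costs at most $e^{-T}/2$. ∎

### D.2 Proof of Proposition 4

Write $\Delta_t=\theta_t^+-\theta_t^-$, $p_t^\pm=\sigma'(x_t^\top\theta_t^\pm)$ and $E_t=\mathbb E\|\Delta_t\|^2$. By (5),

$$\Delta_{t+1}=\Delta_t+hc_ty_t(p_t^++p_t^-)x_t+c_t\xi_t(p_t^+-p_t^-)x_t.\tag{9}$$

Taylor's formula at both endpoints gives

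$$\big|(p_t^++p_t^-)\,x_t^\top\Delta_t-2\big(\sigma(x_t^\top\theta_t^+)-\sigma(x_t^\top\theta_t^-)\big)\big|\le K\|\Delta_t\|^2.$$

The hypothesis therefore implies $y_t\mathbb E[(p_t^++p_t^-)x_t^\top\Delta_t]\le4h+KE_t$. The last term of (9) has conditional mean zero and second moment at most $K^2E_t/T$. Thus

$$E_{t+1}\le(1+2Kh+K^2/T)E_t+(8+4K^2)h^2.$$

It follows that $E_t\le Ch^2T$ for all $t\le T+1$.

Now sum (9) over $u>t$. The noise terms are orthogonal in $L^2$, and their second moments add up to at most $Ch^2T$. Dividing by $h$ gives

$$\mathbb E\Big\|\sum_{u>t}c_uy_u(p_u^++p_u^-)x_u\Big\|^2\le CT.\tag{10}$$

Finally, (5) gives

$$\|\theta^\pm_{t+1}-g_{t+1}\|_{L^2}\le(1+K^2/T)^{1/2}\|\theta_t^\pm-g_t\|_{L^2}+Kh,$$

so $\|\theta_t^\pm-g_t\|_{L^2}\le ChT$. The sum in (10) is therefore within $ChT^2=C$ of $2B_t$ in $L^2$. ∎

## E Proof of Proposition 5

Put $\gamma_0=\gamma/8$. By (4), there is $j\le k$ with $\|D_j\|\ge\gamma_0T$. In setting (i) we may take $j\in J(\sigma)$. Expanding $\|D_j\|^2$ gives

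$$\sum_tc_ty_tR_t\ge\frac{\gamma_0^2T^2-T}2,\qquad\text{where }R_t=\sum_{u>t}c_uy_u(x_t^\top x_u)^{j+1}.\tag{11}$$

### E.1 Gaussian Dropout

Here $\xi_t\sim N(0,s^2/T)$. Enlarge $K$ and choose $r\in(0,1]$ so that $\sigma'$ is analytic near the complex disc $|z|\le r$, with $|\sigma'|,|\sigma''|\le K$ and $|\sigma'|\ge|\sigma_0|/2$ on that disc. Put

$$r_1=\frac r{16},\quad\lambda=\frac{\gamma_0^2}{8\cdot4^k},\quad\tau_0=\frac{\sigma_*\lambda s}2,\quad 
A=\frac{16}{\sigma_*\gamma_0^2}\Big(\frac{2k}{\tau_0}\Big)^k,\quad p_0=2e^{-1/(8K^2s)}.$$

Recall that $s=(\gamma\sigma_*2^{-k})^{C_1}$. For large $C_1$, we have $A\le s^{-4k}$, $\sqrt s\le r/4$, $\tau_0\le r_1/2$, and

$$\frac{2K\sqrt s}{r_1^k}\le\frac{\sigma_*\gamma_0^2}{16},\qquad(k+1)K\Big(\frac2{r_1}\Big)^{k+1}\tau_0\le\frac{\sigma_*\gamma_0^2}{16},\qquad Kp_0\le\frac1{2A}.\tag{12}$$

The last inequality holds because $k\le\log_2(1/s)$, so that $\log A=O(\log^2(1/s))$.

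Set $\Gamma=11A^2$ and let $T\ge\Gamma$. Then $T\ge\lambda^{-2}\ge4/\gamma_0^2$. Condition (6) holds because $\|\sum_t|\xi_t|\|_{\psi_2}\le2s\sqrt T$.

**Step 1: choosing a direction.** Apply Lemma 3, and put

$$\tilde R_t=\sum_{u>t}c_uy_u\big((x_t-e_t)^\top x_u\big)^j\,x_t^\top x_u.$$

The map $z\mapsto z^j$ is $4^k$-Lipschitz on $[-2,2]$. Hence

$$\sum_tc_t|\tilde R_t-R_t|\le4^k\sum_u\sum_tc_t|e_t^\top x_u|\le4^k\lambda T^2=\gamma_0^2T^2/8.$$

By (11), some $t<T$ satisfies $|\tilde R_t|\ge\gamma_0^2T/4$. Fix this $t$. Let $w_u=w_{t,u}$ for $u<t$ and $w_u=0$ otherwise, and put $z_u=\sum_{i<u}w_ic_ix_i$. Then $\|z_u\|\le2$ for all $u$, and $z_u=x_t-e_t$ for $u\ge t$.

**Step 2: a shifted walk.** Consider $g_u^\tau=\tau z_u+M_u(\tau)$, where $M_1=0$ and

$$M_{u+1}(\tau)=M_u(\tau)+\xi_uc_u\,\sigma'(x_u^\top g_u^\tau)\,x_u.$$

We control this walk for all complex $|\tau|\le r_1$ at once. Let $\mathcal H$ be the Hilbert space of series $p(\tau)=\sum_ip_i\tau^i$ with real scalar or vector coefficients and

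$$\|p\|_{\mathcal H}^2=\sum_i(1+i)^2r_1^{2i}\|p_i\|^2.$$

The Cauchy–Schwarz inequality gives $\sup_{|\tau|\le r_1}\|p(\tau)\|\le2\|p\|_{\mathcal H}$. Also, $\|p\|_{\mathcal H}$ is the Hardy $H^2$ norm of $p+\tau p'$ on this disc, and it dominates the $H^2$ norm of $\tau p'$. So a scalar series with $\|p\|_{\mathcal H}\le r/2$ takes values in $|z|\le r$, and the chain rule gives

$$\|\sigma'\circ p\|_{\mathcal H}\le K+K\|p\|_{\mathcal H}\le2K.$$

We have $\|\tau z_u\|_{\mathcal H}\le4r_1=r/4$. So while $\|M_u\|_{\mathcal H}\le\sqrt s$, the next increment is well defined and equals $\xi_u$ times a vector of norm at most $2K$. Stop the process when this bound first fails, and let $\mathcal G$ be the event that it never fails. Lemma 2 gives $\mathbb P[\mathcal G^c]\le p_0\le1/4$.

Define

$$\Psi(\tau)=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{u>t}c_uy_u\,\sigma'(x_u^\top g_u^\tau)\,x_t^\top x_u\Big].$$

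This function is analytic on $|\tau|<r_1$, real on the real axis, and bounded by $KT$. Replacing $g_u^\tau$ by $\tau z_u$ changes it by at most $2K\sqrt s\,T$ on the disc. After this replacement, the coefficient of $\tau^j$ is $\mathbb P[\mathcal G]\,\sigma_j\tilde R_t$. Cauchy's estimate and (12) give

$$\frac{|\Psi^{(j)}(0)|}{j!}\ge\frac34\cdot\frac{\sigma_*\gamma_0^2T}4-\frac{\sigma_*\gamma_0^2T}{16}=\frac{\sigma_*\gamma_0^2T}8.$$

**Step 3: a small real shift.** On $[0,\tau_0]$, Cauchy's estimate gives $|\Psi^{(j+1)}|\le(j+1)!\,KT(2/r_1)^{j+1}$. By (12), $|\Psi^{(j)}|/j!\ge\sigma_*\gamma_0^2T/16$ on the whole interval.

The $j$-th forward difference of $\Psi$ at $0$ with spacing $\tau_0/k$ equals $(\tau_0/k)^j\Psi^{(j)}(\tau')$ for some $\tau'\in[0,\tau_0]$. Its modulus is also at most $2^j\max_{[0,\tau_0]}|\Psi|$. So we can fix $\tau\in[0,\tau_0]$ with

$$|\Psi(\tau)|\ge T/A.\tag{13}$$

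**Step 4: change of measure.** Return to the walk $g$ of (5). Put $q_u=\tau w_u/\sigma'(x_u^\top g_u)$ if $|x_u^\top g_u|\le r$, and $q_u=0$ otherwise. Each $q_u$ is determined by $\xi_1,\dots,\xi_{u-1}$. By Lemma 3,

$$\frac T{s^2}\sum_uq_u^2\le\frac{4\tau_0^2}{\sigma_0^2\lambda^2s^2}\le1.$$

Hence $Z=\exp\big(Ts^{-2}\sum_u(q_u\xi_u-q_u^2/2)\big)$ satisfies $\mathbb EZ=1$ and $\mathbb EZ^2\le e$.

Under $Z\,d\mathbb P$, the variables $\tilde\xi_u=\xi_u-q_u$ are i.i.d. $N(0,s^2/T)$. This is the discrete Girsanov formula, which follows by completing the square one coordinate at a time. In these variables,

$$g_{u+1}=g_u+\Big(\tilde\xi_u\sigma'(x_u^\top g_u)+\tau w_u\mathbf 1\big[|x_u^\top g_u|\le r\big]\Big)c_ux_u.$$

When $\tilde\xi\in\mathcal G$, induction shows that every indicator equals one and that $g$ is the shifted walk driven by $\tilde\xi$. Therefore

$$\big|\mathbb E[Z\,x_t^\top B_t]-\Psi(\tau)\big|\le KTp_0\le\frac T{2A}.$$

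By (13) and the Cauchy–Schwarz inequality, $\mathbb E\|B_t\|^2\ge T^2/(4eA^2)\ge T^2/\Gamma$. ∎

### E.2 Sparse Noise

Put $\alpha=\gamma_0^2/8$, $v_0=\alpha/(8k)$ and $b_1=12kK/\alpha$. By (A3), there is $b\in[b_1,2b_1]$ with $|\varphi'(b)-1|\le K/b_1\le1/2$. Fix this offset, and set

$$W=\frac{2b}{v_0\alpha},\qquad\Gamma=\frac{Ck^2W^3}{\alpha^3}=O(k^8\gamma^{-24}).$$

Let $T\ge\Gamma$. The variable $\xi_t$ is uniform on $[-W,W]$ with probability $1/(W^2T)$, and is zero otherwise. So $\mathbb E\xi_t^2\le1/T$. The number of nonzero $\xi_t$ has mean at most $1$, and its $\psi_2$ norm is at most $C\sqrt T$ by Lemma 1. Since $CW\sqrt T\le T$, condition (6) holds.

With probability at least $1/2$, all $\xi_t$ vanish. In that case $B_0$ equals $\bar B=\varphi'(b)D_0$. Consequently

$$\|\bar B\|^2\le2\mathbb E\|B_0\|^2,\qquad\mathbb E\|B_0-\bar B\|^2\le6\mathbb E\|B_0\|^2.\tag{14}$$

The first inequality settles the case $j=0$. Let $j\ge1$. By (11), $\sum_tc_t|R_t|\ge2\alpha T^2$. Since $|R_t|\le T$, the set $I=\{t:c_t|R_t|\ge\alpha T\}$ has at least $\alpha T$ elements. Each $t\in I$ satisfies $c_t\ge\alpha$ and $|R_t|\ge\alpha T$.

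**Step 1: approximating a power.** For $|z|\le1$,

$$z^j=\int_{-1}^1jv^{j-1}\,\mathrm{sgn}(v)\,\mathbf 1[z/v\ge1]\,dv.$$

Let $V=\{v:v_0\le|v|\le1\}$, and define

$$H(z)=\int_Vjv^{j-1}\,\mathrm{sgn}(v)\,\big(\varphi'(b)-\varphi'(b-bz/v)\big)\,dv.$$

For $z\neq0$, the difference between $H(z)$ and $z^j$ has three parts:

- Removing $|v|<v_0$ contributes at most $2kv_0$.
- Replacing $1$ by $\varphi'(b)$ contributes at most $2kK/b_1$.
- Replacing the step function by $\varphi'$ contributes at most $kK/(b|z|)$. This follows from (A3), because $v\mapsto b-bz/v$ is injective on $V$ with derivative of modulus at least $b|z|$.

Multiplying by $z$, we obtain

$$|zH(z)-z^{j+1}|\le2kv_0+3kK/b_1=\alpha/2\qquad(|z|\le1).\tag{15}$$

**Step 2: walks with a single jump.** For $t\in I$ and $v\in V$, put $\xi(v)=-b/(vc_t\varphi'(b))$. This map is injective on $V$, with $|\xi(v)|\le W$ and $|\xi'(v)|\ge1$.

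Let $B^{t,v}$ be the value of $B_0$ when $\xi_t=\xi(v)$ and all other noise variables vanish. In that case $g_u=0$ for $u\le t$ and $g_u=-(b/v)x_t$ for $u>t$. So

$$x_t^\top(\bar B-B^{t,v})=\sum_{u>t}c_uy_u\big(\varphi'(b)-\varphi'(b-b\,x_t^\top x_u/v)\big)\,x_t^\top x_u.$$

Integrate against $jv^{j-1}\mathrm{sgn}(v)$ over $V$ and use (15). This gives

$$k\int_V\|\bar B-B^{t,v}\|\,dv\ge|R_t|-\frac{\alpha T}2\ge\frac{\alpha T}2.$$

By the Cauchy–Schwarz inequality, $\int_V\|\bar B-B^{t,v}\|^2dv\ge\alpha^2T^2/(8k^2)$.

The events "only $\xi_t$ is nonzero" are disjoint, and each has probability at least $1/(2W^2T)$. On such an event, $\xi_t$ has density $1/(2W)$. Changing variables from $\xi_t$ to $v$ and summing over $t\in I$ gives

$$\mathbb E\|B_0-\bar B\|^2\ge\alpha T\cdot\frac1{2W^2T}\cdot\frac1{2W}\cdot\frac{\alpha^2T^2}{8k^2}=\frac{\alpha^3T^2}{32k^2W^3}.$$

By (14), $\mathbb E\|B_0\|^2\ge T^2/\Gamma$. ∎

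## F Proof of Proposition 2

**(i)** Let $\mathbf e_1,\dots,\mathbf e_5$ be the coordinate vectors. Each of $\mathbf e_1,\dots,\mathbf e_4$ appears at least $n/5$ times with label $1$. The point $z=(2,2,2,2,3)/5$ appears once with label $-1$. The constant map $v=(1,1,1,1,-4)/\sqrt{20}$ verifies (A4).

With probability at least $0.9$, all initial weights have norm at most $R=C\sqrt{\log m}$. Put $S=m^{1-\beta}$, so that $|f_\Theta|\le S$. Since tanh is odd, a unit contributes $m^{-\beta}\tanh(w^\top x)$ with $w=a_r\theta_r$. Under gradient descent,

$$w=w^0+\sum_{i\le4}A_i\mathbf e_i-A'z,$$

where the coefficients are nondecreasing. In a step with $h=\eta m^{-\beta}$, the coefficient $A_i$ grows by at least $he^{-S}\sigma'(w_i)/10$. The coefficient $A'$ grows by at most $h\sigma'(w^\top z)/n$.

Put $A=\sum_iA_i$. We show by induction that $A'\le A/10$. If this holds now, then $w^\top z\ge w^{0\top}z+0.3A$. The index $i$ with the smallest $A_i$ satisfies $|w_i|\le R+A/4$. Since $e^{-2|u|}\le\sigma'(u)\le4e^{-2|u|}$, the next increment of $A'$ is at most $40e^{S+4R}/n$ times that of $A$. This ratio is at most $1/10$ by the assumption on $n$.

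So $w^\top z\ge w^{0\top}z$ for every unit at every time. The initial output is zero. Hence $f_\Theta(z)\ge0$ throughout, and $z$ is always misclassified.

**(ii)** Choose a plane orthogonal to all initial weights. In it take three unit vectors that sum to zero, all with label $1$. Their kernel matrix has entries $\sum_j\hat\sigma_j^2(x_i^\top x_{i'})^{j+1}$. Every term is positive semidefinite, and every nonzero term with $j\ge1$ is positive definite. So (A4) holds with a fixed margin.

The projections of the weights on the plane start at zero, and units with the same sign receive the same increments. On the plane, the network is therefore a positive multiple of $\sigma(u^\top x)-\sigma(w^\top x)$ for some $u,w$. As $\sigma$ is strictly increasing, this has the sign of $(u-w)^\top x$. It cannot be positive at three points that sum to zero.

**(iii)** Give $(\frac12,0)\in\mathbb R\times\mathbb R^{d-1}$ the label $1$. Give every $(\frac12,u)$ with $\|u\|=\frac12$ the label $-1$.

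The functions $\sigma'(z)$ and $\mathbb E\sigma'(z+G/2)$, with $G\sim N(0,1)$, are linearly independent. Indeed, if they were proportional, the factor would be $1$, by comparing their integrals or their limits at $+\infty$. Repeated Gaussian smoothing would then force the bounded function $\sigma'$ to be constant.

Evaluate these two functions at half the first coordinate of $\theta$. A suitable linear combination of them, multiplied by $\mathbf e_1$, verifies (A4) with a margin independent of $d$.

If $m<d-1$, some $(0,u)$ with $\|u\|=\frac12$ is orthogonal to all the weights. The network then takes the same value at $(\frac12,0)$ and $(\frac12,u)$, which have opposite labels. ∎
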